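# A Sampling Threshold for Soft-Minimum Barrier Functions with Actuation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the soft-minimum parameter $\rho$ can be if a barrier function built from samples of a backup trajectory is to define a forward invariant set. The horizon $T$ is fixed, the sample time is $T_{\rm s}=T/N$, and $N$ is large. We assume $C^3$ data, a complete backup flow, a compact and strictly safe backup set, and a strict Lyapunov-type terminal condition. Let $\kappa$ be the largest curvature with which a safe backup trajectory grazes the constraint. The first result shows that, after its terminal argument is rescaled, the soft minimum is a control barrier function for $\log^2N\le\rho\le c/(T_{\rm s}^2\log N)$ whenever $c\kappa<2\pi^2$. This gives an always-feasible quadratic program with one safety constraint, and its conservativeness is $O(N^{-2}\log^2N)$ at the top of the range. Next, we show that the constant $2\pi^2$ is sharp if $\kappa$ is attained at a simple (nondegenerate) grazing point. Above the threshold, the set is not invariant under the backup control, and under a further pointwise condition it is not invariant under any admissible control. Finally, if there is a simple grazing point, then invariance under the backup control costs the hard minimum a conservativeness of order at least $N^{-1}$, for all sample times and all small margins.

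## 1 Introduction

A safety filter modifies a desired control so that the state remains in a safe set. If a control barrier function (CBF) is known, then the filter is a quadratic program [1]. Actuator constraints make CBFs hard to find. The backup approach [2,3] predicts the trajectory under a known backup control and accepts the states from which that trajectory stays safe and reaches a small invariant set by time $T$. These states form a control forward invariant set $\mathcal S_*$, which is described by a continuum of constraints. Implementations retain finitely many of them.

Rabiee and Hoagg [4] combine the sampled constraints into one barrier function (BF) $h$ by using a soft minimum with parameter $\rho$. They do not prove that the resulting quadratic program is feasible throughout $\{h\ge0\}$. Their control monitors feasibility with a linear program and blends into the backup control when needed, and their safety guarantee uses a margin proportional to the sample time $T_{\rm s}$. They select $\rho$ by weighing conservativeness against the size of the gradient of $h$.

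The closest later work is that of Alan and De Schutter [5]. They show that $h$ is a CBF for all sufficiently large $\rho$, provided that every active sampled constraint strictly increases under the backup control. This hypothesis excludes *grazing*, in which a backup trajectory touches the boundary of the safe set tangentially, as a braking vehicle does when it stops at a wall. However, grazing occurs whenever a constraint at an intermediate prediction time is active on $\mathcal S_*$. Reference [6] treats the continuum of constraints directly, and it obtains feasibility by assuming that some input strictly increases all active constraints. Knoedler et al. [7] observe that a sampled hard maximum has large gradient errors for a braking double integrator, and they reduce these errors by spline interpolation.

This paper asks for which $\rho$ and $T_{\rm s}$ the set $\{h\ge0\}$ is invariant when grazing is present. The answer involves an *upper* bound on $\rho$, which is caused by aliasing. Near a grazing time with curvature $\kappa$, the soft-minimum weights are samples of a Gaussian. As the state moves, the Gaussian slides across the sample grid, and its sum oscillates with relative amplitude of order $\exp(-2\pi^2/(\rho\kappa T_{\rm s}^2))$.

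We make three contributions, under Assumptions 1 and 2 below and for large $N=T/T_{\rm s}$.

First, Theorem 1 shows that the BF of [4], with its terminal argument divided by $\rho$, is a CBF for $\log^2N\le\rho\le c/(T_{\rm s}^2\log N)$ if $c\kappa<2\pi^2$. Arbitrary grazing is allowed, and the linear program, the blending, and the margin are unnecessary. At the top of this range, the conservativeness is $O(N^{-2}\log^2N)$.

Second, Theorem 2 gives a converse with the same constant $2\pi^2$ at every simple grazing point. It follows that, if such a point exists, the rate is optimal up to one logarithm among the soft minima considered here that are invariant under the backup control.

Third, Theorems 3 and 4 show that two alternatives are at best first-order accurate if there is a simple grazing point and invariance under the backup control is required. These are the soft minimum without rescaling, for analytic data, and the hard minimum with arbitrary sample times and small margins. Thus, once this invariance is required, the soft minimum can be *less* conservative than the minimum that it approximates.

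## 2 Notation

For $\rho>0$, define
$$\operatorname{softmin}_\rho(z_1,\ldots,z_l)\triangleq-\frac1\rho\log\sum_{i=1}^l e^{-\rho z_i}.$$
The Lie derivative of $h$ along $f$ is $L_fh\triangleq h'f$, and $L_f^jh$ is its $j$th iterate. The imaginary unit is $\jmath$.

The phrase "for large $N$" means for all $N\ge N_0$. The number $N_0$, constants denoted by $C$, and constants implied by $O(\cdot)$ can depend on the problem data. They never depend on $N$, the state $x$, or the parameters $\rho,\mu,\eta$ defined below. We write $\tilde O(N^{-j})$ for $O(N^{-j})$ times a fixed power of $\log N$.

## 3 Problem Formulation

Consider
$$\dot x=f(x)+g(x)u,\tag{1}$$
where $x\in\mathbb R^n$. An *admissible control* is a measurable function with values in a nonempty compact convex polytope $\mathcal U\subset\mathbb R^m$. A set is *control forward invariant* if, from each of its points, some admissible control keeps the state in the set for all time.

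The safe set is $\mathcal S_{\rm s}\triangleq\{h_{\rm s}\ge0\}$, the backup safe set is $\mathcal S_{\rm b}\triangleq\{h_{\rm b}\ge0\}$, and the backup control is $u_{\rm b}:\mathbb R^n\to\mathcal U$. Let $\phi$ be the flow of $\tilde f\triangleq f+gu_{\rm b}$. The following assumption is in force throughout.

**Assumption 1.** The functions $f,g,u_{\rm b},h_{\rm s},h_{\rm b}$ are $C^3$, and $\phi$ is defined on $\mathbb R^n\times\mathbb R$. The set $\mathcal S_{\rm b}$ is nonempty, compact, and forward invariant under $u_{\rm b}$, and $h_{\rm s}>0$ on $\mathcal S_{\rm b}$.

Fix $T>0$, and define
$$\psi_x(t)\triangleq h_{\rm s}(\phi(x,t)),\qquad b(x)\triangleq h_{\rm b}(\phi(x,T)),\qquad \dot b(x)\triangleq L_{\tilde f}h_{\rm b}(\phi(x,T)),$$
$$h_*(x)\triangleq\min\Big\{b(x),\min_{t\in[0,T]}\psi_x(t)\Big\},\qquad\mathcal S_*\triangleq\{h_*\ge0\}.\tag{2}$$
The set $\mathcal D\triangleq\{b\ge0\}=\phi(\mathcal S_{\rm b},-T)$ is compact and forward invariant under $u_{\rm b}$. The same is true of $\mathcal S_*\subseteq\mathcal D\cap\mathcal S_{\rm s}$ [4, Proposition 3]. Let $K\ge1$ be an upper bound on $\mathcal D$ for $|b|$, $|\dot b|$, and $|L^j_{\tilde f}h_{\rm s}|$, where $j\le3$.

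The sufficiency results also use the following assumption.

**Assumption 2.** If $h_*(x)=0$, then $\dot b(x)>0$.

Assumption 2 holds for the usual Lyapunov construction, in which $\tilde f$ has an equilibrium $x_{\rm e}$ with $h_{\rm b}(x_{\rm e})>0$, and $L_{\tilde f}h_{\rm b}>0$ on $\mathcal S_{\rm b}\setminus\{x_{\rm e}\}$. Indeed, $\phi(x,T)=x_{\rm e}$ implies $x=x_{\rm e}$, and $h_*(x_{\rm e})>0$.

Let $T_{\rm s}\triangleq T/N$ and $t_i\triangleq iT_{\rm s}$. For $\rho,\mu>0$ and $\eta\in[0,1/\rho]$, define
$$h(x)\triangleq\operatorname{softmin}_\rho\big(\psi_x(t_0)-\eta t_0,\ldots,\psi_x(t_N)-\eta t_N,\ \mu b(x)\big),\qquad\mathcal S\triangleq\{h\ge0\}.\tag{3}$$
If $\eta=0$, then (3) is the BF of [4] with $h_{\rm b}$ replaced by $\mu h_{\rm b}$. This replacement changes neither $\mathcal S_{\rm b}$ nor $\mathcal S_*$. The optional term $\eta t_i$ tightens the constraints along the horizon, which is a familiar device in predictive control (e.g., [8]).

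Define the weights
$$w_i\triangleq e^{-\rho(\psi_x(t_i)-\eta t_i)},\quad w_{\rm b}\triangleq e^{-\rho\mu b(x)},\quad W\triangleq\sum_{i=0}^Nw_i,\quad Z\triangleq W+w_{\rm b}=e^{-\rho h(x)}.\tag{4}$$
Differentiating along the backup flow yields
$$Z\,L_{\tilde f}h(x)=\sum_{i=0}^N\psi_x'(t_i)w_i+\mu\dot b(x)w_{\rm b}.\tag{5}$$

For a continuous desired control $u_{\rm d}$ and $\alpha>0$, consider the quadratic program
$$u_*(x)\triangleq\operatorname*{argmin}_{u\in\mathcal U}\|u-u_{\rm d}(x)\|_2^2\quad\text{subject to}\quad L_fh(x)+L_gh(x)u+\alpha h(x)\ge0.\tag{6}$$
The *conservativeness* of a set $\mathcal A$ is
$$\Delta(\mathcal A)\triangleq\inf\big\{\epsilon\ge0:\{h_*\ge\epsilon\}\subseteq\mathcal A\big\}.$$
We seek parameters with the following properties:

- (O1) $\mathcal S\subseteq\mathcal S_*$.
- (O2) The program (6) is feasible on $\mathcal S$, and $u_*$ makes $\mathcal S$ forward invariant.
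- (O3) $\Delta(\mathcal S)$ is small.

**Definition 1.** A point $z\in\mathcal S_*$ is a *grazing point* if $h_{\rm s}(z)=L_{\tilde f}h_{\rm s}(z)=0$, and its *curvature* is $L^2_{\tilde f}h_{\rm s}(z)$. It is *simple* if its curvature is positive, $h_{\rm s}'(z)\ne0$, $b(z)>0$, and $\psi_z>0$ on $(0,T]$.

The grazing points form a compact set, and their curvatures are nonnegative. Let $\kappa$ be the largest curvature, and let $\kappa=0$ if there are no grazing points. Note that if $x\in\mathcal S_*$ and $\psi_x(t)=0$ for some $t\in(0,T)$, then $\phi(x,t)$ is a grazing point.

## 4 Soft-Minimum Weights Along the Backup Trajectory

The first result addresses (O1) and (O3). Part (a) shows that the soft minimum accounts for the times between samples without a margin.

**Proposition 1.** The following hold:

(a) If $\rho T_{\rm s}^2\max_{\mathcal D}L^2_{\tilde f}h_{\rm s}\le8\log2$, then $\mathcal S\subseteq\mathcal S_*$.

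(b) If $\rho\ge1$ and $\mu\ge1/\rho$, then $\Delta(\mathcal S)\le[T+\log(2(N+1)\rho)]/\rho$.

*Proof.* To prove (a), let $x\in\mathcal S$. Then $w_{\rm b}\le1$, which implies $x\in\mathcal D$. Let $t_*$ minimize $\psi_x$ on $[0,T]$. Since $W\le1$, it suffices to show that $W\ge e^{-\rho\psi_x(t_*)}$.

This is immediate if $t_*$ is a sample time. Otherwise, $\psi_x'(t_*)=0$, and the adjacent sample times are at distances $(1\pm v)T_{\rm s}/2$ from $t_*$, where $|v|<1$. Taylor's theorem yields
$$We^{\rho\psi_x(t_*)}\ge2^{-(1+v)^2}+2^{-(1-v)^2}=2^{-v^2}\cosh(2v\log2).$$
Since $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at $0$, it follows that $\cosh(2v\log2)\ge(17/8)^{v^2}$, which confirms (a).

To prove (b), let $\epsilon$ be the stated bound, and note that $\epsilon\ge1/\rho$. If $h_*(x)\ge\epsilon$, then $W\le(N+1)e^{T-\rho\epsilon}=1/(2\rho)$ and $w_{\rm b}\le e^{-1/\rho}\le1-1/(2\rho)$. Thus, $Z\le1$. $\square$

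Objective (O2) requires a lower bound on the sum in (5). The corresponding integral is that of an exact derivative, and the next lemma compares the sum with a difference of endpoint terms. It is a truncated formula of Abel–Plana type. Such contour arguments are classical in the analysis of the trapezoidal rule [9].

Let $\chi(s)\triangleq\frac\pi2\operatorname{sech}^2\pi s$. Then $\chi(s)\le2\pi e^{-2\pi|s|}$, and
$$\int_{-y}^y\chi=\tanh\pi y,\qquad\int_{\mathbb R}e^{\pi|s|}\chi\,{\rm d}s=1+\frac\pi2,\qquad\int_{\mathbb R}s^2e^{\pi|s|}\chi\,{\rm d}s\le\frac8{\pi^2}.\tag{7}$$

**Lemma 1.** Let $i_0\le i_1$ be integers, and let $y>0$. Let $P$ be holomorphic near the rectangle $[i_0-\frac12,i_1+\frac12]+\jmath[-y,y]$ and real on the real axis. Define $J_P(\xi)\triangleq\int_{-y}^ye^{-P(\xi+\jmath s)}\chi(s)\,{\rm d}s$, which is real. Then,
$$\Big|\sum_{i=i_0}^{i_1}P'(i)e^{-P(i)}-J_P(i_0-\tfrac12)+J_P(i_1+\tfrac12)\Big|\le\frac{\pi}{\sinh^2\pi y}\int_{i_0-1/2}^{i_1+1/2}\big|e^{-P(t+\jmath y)}\big|\,{\rm d}t.\tag{8}$$

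*Proof.* Integrate $\pi^2e^{-P(\zeta)}/\sin^2\pi\zeta$ around the rectangle, and divide by $2\pi\jmath$. The residue at the integer $i$ is $-P'(i)e^{-P(i)}$. On the vertical sides, $\sin^2\pi\zeta=\cosh^2(\pi\operatorname{Im}\zeta)$, so these sides contribute $J_P(i_1+\frac12)-J_P(i_0-\frac12)$. On the horizontal sides, $|\sin\pi\zeta|\ge\sinh\pi y$. $\square$

The function $\psi_x$ need not be analytic. We therefore apply Lemma 1 to a different Taylor polynomial at each sample. The resulting inequality has the Gaussian exponent $2\pi^2/a$, although it assumes only three derivatives and no convexity.

**Lemma 2.** There is an absolute constant $C_0$ with the following property. Let $i_0\le i_1$ be integers, $a\in(0,\frac1{10}]$, and $M\in[0,1]$. Let $V$ be $C^3$ on $[i_0,i_1+1]$, and assume that
$$V'(i_0)\le0,\qquad-\tfrac1{10}\le V''\le a,\qquad|V'''|\le M.$$
Then, with $v_i\triangleq e^{-V(i)}$,
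$$\sum_{i=i_0}^{i_1}V'(i)v_i\ge-C_0\big(e^{-2\pi^2/a}+M\big)\sum_{i=i_0}^{i_1}v_i-C_0(v_{i_1}+v_{i_1+1}).\tag{9}$$

*Proof.* All constants in this proof are absolute. Let $y\triangleq2\pi/a$, and let $P$ be a real polynomial of degree at most two with $q\triangleq P''\in[-\frac1{10},a]$. For real $\xi$ and $|s|\le y$,
$$e^{-P(\xi+\jmath s)}=e^{-P(\xi)}e^{-\jmath P'(\xi)s}e^{qs^2/2},\qquad e^{qs^2/2}\le e^{\pi|s|}.\tag{10}$$
Thus, (7) implies $|J_P(\xi)|\le(1+\frac\pi2)e^{-P(\xi)}$, and (8) implies that for each integer $i$,
$$\big|P'(i)e^{-P(i)}-J_P(i-\tfrac12)+J_P(i+\tfrac12)\big|\le13e^{-2\pi^2/a}\int_{i-1/2}^{i+1/2}e^{-P}.\tag{11}$$

Let $P_i$ be the second-order Taylor polynomial of $V$ at $i$. We use three bounds:

- $|P_i-V|\le1/48$ within distance $\frac12$ of $i$, because $M\le1$.
- $e^{-V}\le e^{1/8}(v_i+v_{i+1})$ on $[i,i+1]$, because $V''\le1$.
- $e^{-P_{i_0}}\le2v_{i_0}$ on $[i_0-\frac32,i_0]$, because $V'(i_0)\le0$ and $V''(i_0)\ge-\frac1{10}$.

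Next, let $i_0\le i<i_1$ and $\xi=i+\frac12$. The value and the first two derivatives of $P_{i+1}-P_i$ at $\xi$ are at most $M$ in magnitude. Hence, $|(P_{i+1}-P_i)(\xi+\jmath s)|\le M(1+|s|+s^2)$. For complex $A$ and $B$, we have $|e^{-A}-e^{-B}|\le|A-B|\max\{|e^{-A}|,|e^{-B}|\}$. Thus, (7) and (10) yield
$$|J_{P_{i+1}}(\xi)-J_{P_i}(\xi)|\le CM(v_i+v_{i+1}).$$
Summing (11) with $P=P_i$ now gives
$$\sum_{i=i_0}^{i_1}V'(i)v_i\ge J_{P_{i_0}}(i_0-\tfrac12)-C\big(e^{-2\pi^2/a}+M\big)\sum_{i=i_0}^{i_1+1}v_i-C(v_{i_1}+v_{i_1+1}).$$

It remains to bound the first term on the right. Let $P=P_{i_0}$, $\xi=i_0-\frac12$, and $p\triangleq-P'(\xi)\ge-\frac1{20}$. We consider two cases.

First, let $p\le\frac32$. Since $\cos ps\ge1-\frac98s^2$, it follows from (7) and (10) that
$$e^{P(\xi)}J_P(\xi)=\int_{-y}^y\cos(ps)e^{qs^2/2}\chi(s)\,{\rm d}s\ge e^{-1/20}\tanh\pi-\frac9{\pi^2}>0.$$

Next, let $p>\frac32$, and let $i=i_0-1$. Then $-P'(i)\ge1.45$ and $P(i-\frac12)-P(i)\ge0.7$, which imply
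$$|J_P(i-\tfrac12)|\le(1+\tfrac\pi2)e^{-0.7}e^{-P(i)}<-P'(i)e^{-P(i)}.$$
Thus, (11) implies $J_P(\xi)\ge-26e^{-2\pi^2/a}v_{i_0}$. In both cases, (9) follows. $\square$

We apply Lemma 2 in the range
$$\log^2N\le\rho\le\frac{c}{T_{\rm s}^2\log N}.\tag{12}$$

**Proposition 2.** Let $c>0$ satisfy $c\kappa<2\pi^2$. Then, there exist $\sigma,C>0$ such that for large $N$, all $\rho$ that satisfy (12), and all $x$ with $0\le h(x)\le\sigma$,
$$\sum_{i=0}^N\big(\psi_x'(t_i)-\eta\big)w_i\ge-CN^{-2}Z.\tag{13}$$

*Proof.* Choose $\bar\kappa>\kappa$ with $c\bar\kappa<2\pi^2$. There exists $\delta>0$ such that $L^2_{\tilde f}h_{\rm s}\le\bar\kappa$ at all points of $\mathcal S_*$ where $h_{\rm s}\le\delta$ and $L_{\tilde f}h_{\rm s}\le\delta$. Otherwise, compactness yields $z\in\mathcal S_*$ with $h_{\rm s}(z)=0$, $L_{\tilde f}h_{\rm s}(z)\le0$, and $L_{\tilde f}^2h_{\rm s}(z)\ge\bar\kappa$. Since $\psi_z\ge0$ on $[0,T]$, this $z$ is a grazing point, which contradicts $\bar\kappa>\kappa$.

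Choose $\sigma>0$ such that $3\sigma\le\delta$, $12K\sigma\le\delta^2$, and $2\sigma<\min_{\mathcal S_{\rm b}}h_{\rm s}$. For large $N$,
$$T_{\rm s},\eta\le1,\qquad KT_{\rm s},\eta T\le\frac\sigma4,\qquad\eta^2\le\frac{\delta^2}2,\qquad\rho T_{\rm s}^2\max\{K,\bar\kappa\}\le\frac1{10}.$$
Proposition 1(a) implies $x\in\mathcal S_*$, so the backup trajectory from $x$ lies in $\mathcal S_*$. We write $\psi=\psi_x$.

Consider a maximal run of consecutive indices with $\psi(t_i)\le2\sigma$. Its last index $i_1$ is less than $N$ because $\psi(T)>2\sigma$. If $\psi'(t_i)>\eta$ throughout the run, then all of its terms in (13) are positive. Otherwise, let $i_0$ be its first index with $\psi'(t_{i_0})\le\eta$, and note that the preceding terms are positive. On $I\triangleq[t_{i_0},t_{i_1+1}]$, we have $0\le\psi\le3\sigma$.

Next, we show that $\psi'\le\delta$ on $I$. Let $t\in I$ with $\psi'(t)>\eta$, and let $\hat t$ be the last time in $[t_{i_0},t)$ at which $\psi'=\eta$. Since $\psi'\ge0$ on $[\hat t,t]$,
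$$\psi'(t)^2=\eta^2+2\int_{\hat t}^t\psi'\psi''\le\eta^2+2K\big(\psi(t)-\psi(\hat t)\big)\le\eta^2+6K\sigma\le\delta^2.$$
Therefore, $\psi''\le\bar\kappa$ on $I$, and Lemma 2 applies with
$$V(s)=\rho\big(\psi(sT_{\rm s})-\eta sT_{\rm s}\big),\qquad a=\rho\bar\kappa T_{\rm s}^2,\qquad M=\rho KT_{\rm s}^3.$$

If $i$ is in no run or is the last index of a run, then $\psi(t_i)\ge2\sigma-KT_{\rm s}$. Since $Z\ge e^{-\rho\sigma}$, such an index has $w_i\le e^{-\rho\sigma/2}Z$. Dividing (9) by $\rho T_{\rm s}$ and summing over the runs and the remaining indices yields
$$\frac1Z\sum_{i=0}^N\big(\psi'(t_i)-\eta\big)w_i\ge-C_0\bar\kappa T_{\rm s}\frac{e^{-2\pi^2/a}}a-C_0KT_{\rm s}^2-(N+1)\Big(K+1+\frac{2C_0}{\rho T_{\rm s}}\Big)e^{-\rho\sigma/2}.$$
The function $a^{-1}e^{-2\pi^2/a}$ is increasing on $(0,1]$, and $a\le c\bar\kappa/\log N$. Hence, the first term on the right is $O(N^{-1-2\pi^2/(c\bar\kappa)}\log N)=O(N^{-2})$. The last term is $O(N^{-2})$ because $\rho\ge\log^2N$. $\square$

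## 5 Safety-Critical Control Below the Sampling Threshold

In the range (12), $1/\rho$ is much larger than the error $N^{-2}$ in (13). Thus, a positive term of order $1/\rho$ in (5) is enough for invariance. Either $\mu$ or $\eta$ can supply this term, which gives the first main result.

**Theorem 1.** Let Assumption 2 hold, and let $c>0$ satisfy $c\kappa<2\pi^2$. Let $(\mu,\eta)=(1/\rho,0)$ or $(\mu,\eta)=(1,1/\rho)$. Then, there exists $\alpha_0>0$ such that for large $N$, all $\rho$ that satisfy (12), and all $\alpha\ge\alpha_0$, the following hold:

(a) $\mathcal S\subseteq\mathcal S_*$, and $L_{\tilde f}h+\alpha h>0$ on $\mathcal S$.

(b) On an open set that contains $\mathcal S$, the program (6) is feasible and $u_*$ is continuous.

(c) Every maximal solution to (1) with $u=u_*$ and $x(0)\in\mathcal S$ remains in $\mathcal S\subseteq\mathcal S_{\rm s}$ for all $t\ge0$.

(d) If $\rho=c/(T_{\rm s}^2\log N)$, then $\Delta(\mathcal S)=O(N^{-2}\log^2N)$.

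*Proof.* To prove (a), note that Proposition 1(a) implies $\mathcal S\subseteq\mathcal S_*$. By Assumption 2 and compactness, we can decrease $\sigma$ in Proposition 2 so that $\dot b\ge\sigma$ wherever $0\le h_*\le2\sigma$. Define $\alpha_0\triangleq(K+2)/\sigma$, and let $x\in\mathcal S$. Note that (12) implies $\rho N^{-2}\to0$.

First, let $(\mu,\eta)=(1/\rho,0)$. Then $h(x)\le K/\rho\le\sigma$, so (5) and (13) imply
$$\rho L_{\tilde f}h(x)\ge\dot b(x)\frac{w_{\rm b}}Z-C\rho N^{-2}.$$
If $h_*(x)\le2\sigma$, then the right-hand side is at least $\sigma e^{-K}-C\rho N^{-2}>0$. If $h_*(x)>2\sigma$, then $Z\le(N+1)e^{-2\rho\sigma}+e^{-2\sigma}\le e^{-\sigma}$. In this case, $\rho h(x)\ge\sigma$ and $\rho L_{\tilde f}h(x)\ge-K-1$, which confirms (a).

Next, let $(\mu,\eta)=(1,1/\rho)$. If $h(x)\ge\sigma$, then (a) holds because (5) implies $L_{\tilde f}h(x)\ge-K$. If $h(x)<\sigma$, then (5) and (13) imply
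$$L_{\tilde f}h(x)\ge\frac1\rho-CN^{-2}+\big(\dot b(x)-\eta\big)\frac{w_{\rm b}}Z.$$
The last term is nonnegative if $b(x)\le2\sigma$, and it is at least $-(K+1)e^{-\rho\sigma}$ otherwise. Hence, $L_{\tilde f}h(x)>0$ for large $N$.

To prove (b), let $\mathcal O$ be the open set on which $L_{\tilde f}h+\alpha h>0$. For $x\in\mathcal O$, the point $u_{\rm b}(x)\in\mathcal U$ satisfies the inequality in (6) strictly. The feasible set is a convex subset of the compact set $\mathcal U$, and its graph is closed. It is lower semicontinuous in $x$ because moving a feasible point slightly toward $u_{\rm b}(x)$ makes the inequality strict. Since the minimizer is unique, Berge's maximum theorem implies that it is continuous on $\mathcal O$.

To prove (c), note that solutions exist by (b) and satisfy $\dot h\ge-\alpha h$ while they are in $\mathcal O$. Thus, they remain in the compact set $\mathcal S$ and are defined for all $t\ge0$.

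Finally, (d) follows from Proposition 1(b). $\square$

**Remark 1.** Part (a) implies that the feasibility metric of [4], with zero margin, is positive on all of $\mathcal S$. Theorem 1 allows degenerate and repeated grazing, and $\alpha_0$ is independent of $N$ and $\rho$. However, the result is asymptotic, and we do not give a numerical value for $N_0$. As in the theorems of [4], the control acts in continuous time and $\phi$ is exact.

## 6 Loss of Invariance Above the Sampling Threshold

Let $z$ be a simple grazing point with curvature $k$. We label nearby backup trajectories by their clearance $r$ and by the time $\tau$ that remains until closest approach.

The gradients of $h_{\rm s}$ and $L_{\tilde f}h_{\rm s}$ at $z$ are independent, because the first is nonzero and annihilates $\tilde f(z)$, whereas the second does not annihilate it. Hence, there is a $C^1$ curve $r\mapsto z_r$ with $z_0=z$, $h_{\rm s}(z_r)=r$, and $L_{\tilde f}h_{\rm s}(z_r)=0$. Define
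$$x(r,\tau)\triangleq\phi(z_r,-\tau),\qquad\Psi(r,s)\triangleq h_{\rm s}(\phi(z_r,s)).$$
Then $\Psi(r,0)=r$, $\partial_s\Psi(r,0)=0$, and $\partial_s^2\Psi(0,0)=k$. By continuity and Definition 1, we can choose $\tau_0\in(0,T/2]$ and then $r_0>0$ such that for $|r|\le r_0$, $\tau\in[0,\tau_0]$, and $s\in[-\tau_0,T]$,
$$0.9k\le\partial_s^2\Psi\le1.1k\ \text{ and }\ \tfrac12\le\partial_r\Psi\le2\quad\text{if }|s|\le\tau_0,\tag{14}$$
$$b(x(r,\tau))\ge2r_0,\qquad\Psi(r,s)\ge2r_0\quad\text{if }|s|\ge\tau_0/2.\tag{15}$$
It follows that there exists $c_0>0$ such that, on the same ranges,
$$\Psi(r,s)\ge r+c_0s^2.\tag{16}$$
At $x=x(r,\tau)$, we therefore have $x\in\mathcal D$, $\psi_x(t)=\Psi(r,t-\tau)$, and $h_*(x)=r$.

The next lemma bounds the bias of a sampled Gaussian. It follows from two classical theta-function identities [10, Chapter 21].

**Lemma 3.** For all $a>0$,
$$\frac{\sum_{s\in\mathbb Z-1/4}s\,e^{-as^2/2}}{\sum_{s\in\mathbb Z-1/4}e^{-as^2/2}}\le-\frac1{2\pi}e^{-2\pi^2/a}.$$

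*Proof.* Let $q\triangleq e^{-2\pi^2/a}$ and $\theta(t)\triangleq\sum_{i\in\mathbb Z}e^{-a(i-t)^2/2}$. The left-hand side equals $\theta'(\frac14)/(a\theta(\frac14))$. Poisson summation and the Jacobi triple product give
$$\theta(t)=\sqrt{2\pi/a}\,\prod_{l\ge1}(1-q^{2l})\big(1+2q^{2l-1}\cos2\pi t+q^{4l-2}\big).$$
Since $1-q^2\le4\pi^2/a$, it follows that
$$\frac{\theta'(1/4)}{\theta(1/4)}=-4\pi\sum_{l\ge1}\frac{q^{2l-1}}{1+q^{4l-2}}\le-\frac{2\pi q}{1-q^2}\le-\frac{aq}{2\pi}.\qquad\square$$

The second main result is a converse to Theorem 1. It covers every scaling $\mu$ for which $\Delta(\mathcal S)\le1/N$. By Proposition 1(b), this includes all $\mu\ge1/\rho$, and thus both choices in Theorem 1 and the unscaled BF of [4].

**Theorem 2.** Let $z$ be a simple grazing point with curvature $k$, and let $ck>2\pi^2$. Then, there exists $A>0$ such that for large $N$, all $\rho\ge c/(T_{\rm s}^2\log N)$, and all $\mu>0$ and $\eta\in[0,1/\rho]$ with $\Delta(\mathcal S)\le1/N$, the following hold:

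(a) $\mathcal S$ is not forward invariant under $u_{\rm b}$.

(b) If $L_gh_{\rm s}=0$ near $z$ and $u_{\rm b}(z)$ maximizes $L_gL_fh_{\rm s}(z)u$ over $\mathcal U$, then $\mathcal S$ is not control forward invariant.

(c) If $L_gh_{\rm s}=0$ near $z$ and $\rho T_{\rm s}^2\ge A$, then $\mathcal S$ is not control forward invariant.

*Proof.* It suffices to find $x$ with $h(x)=0$ and $L_fh(x)+L_gh(x)u<0$, for $u=u_{\rm b}(x)$ in (a) and for all $u\in\mathcal U$ in (b) and (c). By continuity and the compactness of $\mathcal U$, the corresponding trajectories from $x$ then leave $\mathcal S$ immediately.

Let $\tau\in[0,\tau_0]$, which we specify below. Since $\Delta(\mathcal S)\le1/N$, we have $x(2/N,\tau)\in\mathcal S$. In contrast, $x(-2/N,\tau)\notin\mathcal S$ because the sample nearest to $\tau$ has value at most $-2/N+kT_{\rm s}^2<0$. Thus, there exists $r$ with $|r|\le2/N$ such that $x\triangleq x(r,\tau)$ satisfies $h(x)=0$.

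At this point, $W=1-w_{\rm b}$, so (15) implies
$$\frac{\mu w_{\rm b}}W=\frac{\mu}{e^{\rho\mu b(x)}-1}\le\frac1{2\rho r_0}.$$
Let $\langle\cdot\rangle$ denote the average over $i$ with weights $w_i/W$, and define
$$G(t)\triangleq\frac{\partial\psi_x(t)}{\partial x}\,g(x)\big(u-u_{\rm b}(x)\big).$$
Differentiating (3) yields
$$\frac{L_fh(x)+L_gh(x)u}W\le\langle\psi_x'(t_i)\rangle+\langle G(t_i)\rangle+\frac C\rho.\tag{17}$$

In (a), $G=0$. In (b) and (c), $L_{\tilde f}h_{\rm s}=L_fh_{\rm s}$ near $z$, and our choices of $\tau$ make $x\to z$ as $N\to\infty$. Hence, Taylor expansion in $t$ gives
$$G(t)=t\,L_gL_fh_{\rm s}(x)\big(u-u_{\rm b}(x)\big)+O(t^2).$$
Therefore, $G(t)\le Ct$ on $[0,T]$ in all three parts. Since $\|x-z\|_2\le C(|r|+\tau)$, in (a) and (b) we also have
$$G(t)\le Ct\,(t+|r|+\tau).\tag{18}$$
We consider two cases.

First, let $\rho T_{\rm s}^2\ge A$, and let $\tau=T_{\rm s}/4$. Then (14) implies $-0.275kT_{\rm s}\le\psi_x'(0)\le-0.225kT_{\rm s}$. It also implies $\psi_x(t)-\psi_x(0)\ge0.175kt^2$ for $t\in[T_{\rm s},\tau_0]$. For $t\in[\tau_0,T]$, (15) implies $\psi_x(t)-\psi_x(0)\ge r_0$.

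Hence, there is a constant $c'>0$ such that $w_i/W\le w_i/w_0\le e^{T-c'Ai^2}$ for all $i$. Since $\psi_x'(t_i)\le\psi_x'(0)+Kt_i$, the right-hand side of (17) is at most
$$T_{\rm s}\Big(-0.225k+C\sum_{i\ge1}ie^{-c'Ai^2}+\frac CA\Big).$$
Fix $A$ large enough that this is negative. This confirms all three parts in the first case.

Next, let $\rho T_{\rm s}^2<A$, in which case only (a) and (b) are at issue. Define
$$\ell\triangleq\lceil\log^2N\rceil,\quad\tau\triangleq(\ell+\tfrac14)T_{\rm s},\quad s_i\triangleq i-\ell-\tfrac14,\quad k_r\triangleq\partial_s^2\Psi(r,0),\quad a\triangleq\rho k_rT_{\rm s}^2.$$
Then $t_i-\tau=s_iT_{\rm s}$, $k_r\to k$, and $ck_r/\log N\le a\le1.1kA$. Replacing $w_i$ by $\hat w_i\triangleq w_ie^{\rho(r-\eta\tau)}$ does not change the averages.

For $0\le i\le2\ell$, Taylor's theorem and $\rho\eta\le1$ imply
$$\hat w_i=e^{-as_i^2/2}\big(1+\tilde O(N^{-1})\big),\qquad\psi_x'(t_i)=k_rT_{\rm s}s_i+\tilde O(N^{-2}).$$
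For $i>2\ell$, (16) implies $\hat w_i\le\exp(T-c_0c\log^3N)$, which is smaller than every power of $1/N$. The sum of $(1+|s_i|)e^{-as_i^2/2}$ over the integers $i\notin[0,2\ell]$ is also smaller than every power of $1/N$. Moreover, the term $i=\ell$ keeps the sum of the $\hat w_i$ bounded away from zero. Thus, Lemma 3 yields
$$\langle\psi_x'(t_i)\rangle\le-\frac{k_rT_{\rm s}}{2\pi}e^{-2\pi^2/a}+\tilde O(N^{-2}).$$

The same estimates and (18) imply $\langle G(t_i)\rangle\le\tilde O(N^{-2})$. In addition, $1/\rho=\tilde O(N^{-2})$. Finally, since $ck>2\pi^2$, there exists $\varepsilon>0$ such that for large $N$,
$$e^{-2\pi^2/a}\ge N^{-2\pi^2/(ck_r)}\ge N^{-1+\varepsilon}.$$
The negative term therefore has magnitude at least of order $N^{-2+\varepsilon}$, so the right-hand side of (17) is negative. $\square$

Theorems 1 and 2 show that, for invariance under $u_{\rm b}$, the threshold is
$$\rho\sim\frac{2\pi^2}{\kappa T_{\rm s}^2\log N}$$
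whenever $\kappa$ is the supremum of the curvatures of simple grazing points. If those points satisfy the hypothesis of (b), then it is also the threshold for control forward invariance. That hypothesis holds if the relative degree of $h_{\rm s}$ is at least three. It also holds if the relative degree is two and the backup control uses all available authority at $z$.

**Corollary 1.** Assume that there is a simple grazing point. Then, there exists $c_1>0$ such that for large $N$, every set $\mathcal S$ of the form (3) that is forward invariant under $u_{\rm b}$ satisfies $\Delta(\mathcal S)\ge c_1N^{-2}\log N$.

*Proof.* Fix $c>2\pi^2/k$. We can assume that $\Delta(\mathcal S)\le1/N$, so Theorem 2(a) implies $\rho<c/(T_{\rm s}^2\log N)$. Let $r\triangleq T_{\rm s}^2\log N/(2c)$. At $x(r,T_{\rm s}/2)$, (14) implies
$$w_0+w_1\ge2\exp\big(-\tfrac12-\rho kT_{\rm s}^2\big)>1$$
for large $N$. Thus, this point is not in $\mathcal S$, which implies $\Delta(\mathcal S)\ge r$. $\square$

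**Example 1.** Consider a vehicle that approaches a wall, where $\dot p=v$, $\dot v=u$, $\mathcal U=[-1,1]$, and $h_{\rm s}=2-p$. Let $\operatorname{sat}$ be smooth, odd, and nondecreasing, equal to the identity on $[-\frac12,\frac12]$, and equal to $1$ on $[\frac32,\infty)$. Let
$$u_{\rm b}=-\operatorname{sat}(p+v),\qquad h_{\rm b}=\tfrac14-(p+v)^2-2p^2-v^2.$$
On $\mathcal S_{\rm b}$, we have $L_{\tilde f}h_{\rm b}=2p^2+2v^2$, so Assumptions 1 and 2 hold.

The energy $E\triangleq\frac12v^2+\int_0^p\operatorname{sat}$ is nonincreasing under $u_{\rm b}$. A nonzero solution with constant energy would satisfy $\dot v=-\operatorname{sat}p$. It would therefore cross $p=0$ with $v\ne0$, where $\dot E<0$. Thus, LaSalle's principle implies that all solutions converge to the origin.

The solution from $z=(2,0)$ cannot return to $p=2$, because it would do so with $v=0$ and be periodic. Hence, if $T$ is sufficiently large, then $z$ is the only grazing point, it is simple, and $\kappa=1$. In addition, $u_{\rm b}(z)=-1$ maximizes $L_gL_fh_{\rm s}(z)u=-u$.

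Let $(\mu,\eta)=(1/\rho,0)$ and $\rho=c/(T_{\rm s}^2\log N)$, and let $N$ and $\alpha$ be large. If $c<2\pi^2$, then (6) is feasible on $\mathcal S$ and makes $\mathcal S$ invariant. If $c>2\pi^2$, then $\mathcal S$ contains a state from which every admissible control leaves $\mathcal S$. This does not conflict with the theorems of [4], which establish invariance of $\mathcal S_*$ under a blended control. $\triangle$

## 7 The Unscaled Soft Minimum and the Hard Minimum

This section shows that the rate in Theorem 1 depends on both the tuning and the softness. We first consider $(\mu,\eta)=(1,0)$, which is the BF of [4] with $h_{\rm b}$ held fixed. For analytic data, its threshold has order $N$ rather than $N^2/\log N$.

**Theorem 3.** Let $(\mu,\eta)=(1,0)$, and assume that $\tilde f$ and $h_{\rm s}$ are real analytic. Then, there exist $c_2,c_3>0$ such that for large $N$, the following hold:

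(a) If Assumption 2 holds, $h_{\rm b}<h_{\rm s}$ on $\mathcal S_{\rm b}$, and $\log^2N\le\rho\le c_2N$, then $\mathcal S\subseteq\mathcal S_*$, and $\mathcal S$ is forward invariant under $u_{\rm b}$.

(b) If there is a simple grazing point and $\rho\ge c_3N$, then $\mathcal S$ is not forward invariant under $u_{\rm b}$.

*Proof.* To prove (a), note that $\psi_x(t)$ is jointly real analytic. Thus, there exist $y_0>0$ and $K_1\ge K$ such that for all $x\in\mathcal D$, $\psi_x$ extends holomorphically to a neighborhood of $[-y_0,T+y_0]+\jmath[-y_0,y_0]$, with $|\psi_x|,|\psi_x'|\le K_1$ on this rectangle. Define $c_2\triangleq\min\{1,\pi y_0/2\}/(K_1T)$.

Proposition 1(a) implies $\mathcal S\subseteq\mathcal S_*$. Let $h(x)=0$. Then $0\le h_*(x)\le\log(N+2)/\rho$, and this bound tends to zero. Hence, there is a constant $\sigma>0$ such that $\dot b(x)\ge\sigma$ and $w_N\le e^{-\rho\sigma}w_{\rm b}$.

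Apply Lemma 1 with $P(\zeta)=\rho\psi_x(\zeta T_{\rm s})$, $i_0=0$, $i_1=N$, and $y=y_0/T_{\rm s}$. Since $|P'|\le1$,
$$\big|e^{P(\xi)}J_P(\xi)-\tanh\pi y\big|\le\int_{\mathbb R}(e^{|s|}-1)\chi(s)\,{\rm d}s\le\frac2{2\pi-1}<\frac12.$$
Thus, $J_P(-\frac12)\ge0$ and $J_P(N+\frac12)\le4w_N$. Since $w_{\rm b}\ge e^{-\rho K_1}$ and $2\rho K_1\le\pi y$, the right-hand side of (8) is at most $13(N+1)e^{-\pi y}w_{\rm b}$. Therefore, (5) implies
$$L_{\tilde f}h(x)\ge w_{\rm b}\Big(\sigma-\frac{4e^{-\rho\sigma}+13(N+1)e^{-\pi y}}{\rho T_{\rm s}}\Big)>0,$$
which confirms (a).

To prove (b), we use the notation of Section 6. Choose $s_0\in(0,\tau_0/2]$ and $r_1\in(0,r_0]$ with $2r_1\le c_0s_0^2$ such that for $|r|\le r_1$, $\Psi(r,\cdot)$ extends holomorphically to $|s|<3s_0$ and satisfies $|\partial_s^2\Psi-k|\le k/2$ there. Define
$$Y_r(\tau)\triangleq\sum_{i\in\mathbb Z:\ |t_i-\tau|\le s_0}e^{-\rho\Psi(r,t_i-\tau)},$$
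which has period $T_{\rm s}$. Let $Z(r,\tau)$ be the value of $Z$ at $x(r,\tau)$. For $|r|\le r_1$ and $\tau\in[\tau_0/2,\tau_0]$, (15) and (16) imply
$$0\le Z(r,\tau)-Y_r(\tau)\le(N+2)e^{-\rho r_1}\le e^{-\rho r_1/2}.$$

The minimum of $Z(r,\cdot)$ over $[\tau_0-T_{\rm s},\tau_0]$ is continuous in $r$. It is greater than $1$ at $r=-r_1$ and less than $1$ at $r=r_1$. Fix $r$ such that it equals $1$, and let $\tau_1$ attain it. Note that $e^{\rho r}\le N+2$.

Assume for contradiction that $\mathcal S$ is forward invariant under $u_{\rm b}$. Then $Z(r,\cdot)\le1$ on $[\tau_1-T_{\rm s},\tau_1]$, so periodicity implies $1-e^{-\rho r_1/2}\le Y_r\le1$ everywhere. Define
$$\omega\triangleq\frac{2\pi}{\rho T_{\rm s}}\le\frac{2\pi}{c_3T},\qquad\Phi(s)\triangleq\Psi(r,s)-r-\jmath\omega s.$$
Unfolding the sum in $Y_r$ gives
$$\Big|\int_{-s_0}^{s_0}e^{-\rho\Phi(s)}{\rm d}s\Big|=e^{\rho r}\Big|\int_0^{T_{\rm s}}\big(Y_r(\tau)-1\big)e^{-2\pi\jmath\tau/T_{\rm s}}{\rm d}\tau\Big|\le3Te^{-\rho r_1/2}.\tag{19}$$

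Next, we bound the same integral from below. Take $c_3$ large, so that $\omega$ is small. The map $s\mapsto s-\Phi'(s)/k$ is a contraction of the disk $|s|\le2\omega/k$ into itself. Thus, $\Phi$ has a critical point $s_*$ in this disk, and $|\Phi(s_*)|\le5\omega^2/k$.

Shift the path of integration to $s_*+[-s_0,s_0]$. On the two connecting segments, $\operatorname{Re}\Phi\ge ks_0^2/4-O(\omega)\ge ks_0^2/8$. On the shifted path, $\Phi(s_*+t)-\Phi(s_*)$ equals $\frac12\Phi''(s_*)t^2+O(|t|^3)$ and has real part at least $kt^2/4$. Hence, the integral along the shifted path is
$$e^{-\rho\Phi(s_*)}\Big(\sqrt{2\pi/(\rho\Phi''(s_*))}+O(1/\rho)\Big).$$
The left-hand side of (19) is therefore at least
$$C^{-1}\rho^{-1/2}e^{-5\rho\omega^2/k}-2s_0e^{-\rho ks_0^2/8}.$$
If $c_3$ is large enough that $5\omega^2/k\le\min\{r_1/4,ks_0^2/16\}$, then this contradicts (19) for large $N$. $\square$

In the setting of (b), invariance under $u_{\rm b}$ requires $\rho<c_3N$. The two-sample estimate in the proof of Corollary 1 then gives $\Delta(\mathcal S)\ge1/(2c_3N)$.

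Finally, we consider the hard minimum, which corresponds to imposing each sampled constraint separately. We now allow arbitrary sample times $t_0,\ldots,t_N\in[0,T]$ and a different margin for each constraint. Define
$$\mathcal H\triangleq\big\{x:\ b(x)\ge\epsilon_{\rm b},\ \ \psi_x(t_i)\ge\epsilon_i\text{ for }i=0,\ldots,N\big\}.$$

**Theorem 4.** Assume that there is a simple grazing point, and let $r_0$ be as in Section 6. Then, there exists $c_4>0$ such that the following holds for all $N\ge1$, all sample times, and all real margins $\epsilon_{\rm b},\epsilon_0,\ldots,\epsilon_N\le r_0$. If $\mathcal H\subseteq\mathcal S_{\rm s}$ and $\mathcal H$ is forward invariant under $u_{\rm b}$, then $\Delta(\mathcal H)\ge c_4/N$.

*Proof.* The hypotheses on $\mathcal H$ are used only through the following consequence. For $|r|\le r_0$ and $\tau\in[0,\tau_0]$,
$$x(r,\tau)\in\mathcal H\quad\Longrightarrow\quad r\ge0\ \text{ and }\ x(r,\tau')\in\mathcal H\text{ for all }\tau'\in[0,\tau].\tag{20}$$

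The sample times divide $[0,\tau_0]$ into at most $N+2$ intervals. Let $[\tau-d,\tau]$ be the middle third of one of them, and define $\gamma\triangleq\min\{k/5,r_0/\tau_0^2\}$. We claim that if $r\in[0,r_0]$ and $x(r,\tau)\in\mathcal H$, then
$$x(r-\gamma d^2,\tau-d)\in\mathcal H.\tag{21}$$

By (15), this point satisfies the terminal constraint and all constraints with $t_i-\tau+d\ge\tau_0/2$. For the other constraints, we consider two cases.

First, let $t_i\le\tau-2d$. Then (20) implies $x(r,t_i)\in\mathcal H$, so $\epsilon_i\le\Psi(r,0)=r$. Thus, (14) implies $\Psi(r,t_i-\tau+d)\ge\epsilon_i+0.45kd^2$.

Next, let $t_i\ge\tau+d$. Then $\epsilon_i\le\Psi(r,t_i-\tau)$, and $\partial_s\Psi\ge0.9kd$ on $[d,\tau_0]$. Thus, $\Psi(r,t_i-\tau+d)\ge\epsilon_i+0.9kd^2$.

In both cases, decreasing $r$ by $\gamma d^2$ decreases $\Psi$ by at most $0.4kd^2$, which confirms (21).

Now suppose that $\Delta(\mathcal H)<r_0$, and let $r\in(\Delta(\mathcal H),r_0]$. Then $x(r,\tau_0)\in\mathcal H$. Applying (20) and (21) to the intervals from right to left yields
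$$r\ge\gamma\sum d^2\ge\frac{\gamma\tau_0^2}{9(N+2)},$$
where the last step uses $\sum d=\tau_0/3$ and the Cauchy–Schwarz inequality. Hence, $\Delta(\mathcal H)\ge\gamma\tau_0^2/(27N)$. This bound also holds if $\Delta(\mathcal H)\ge r_0$, because $r_0\ge\gamma\tau_0^2$. $\square$

**Example 2.** For the vehicle of Example 1, the conclusion of Theorem 4 holds even if $\mathcal H\subseteq\mathcal S_{\rm s}$ is only control forward invariant. It suffices to verify (20).

For small $r_0$ and $\tau_0$, we have $x(r,\tau)=(2-r-\tau^2/2,\ \tau)$. Consider an admissible trajectory from this point that remains in $\mathcal H$. While $v\ge0$, the quantity $2-p-v^2/2$ is nonincreasing. It is also nonnegative, because otherwise the vehicle cannot stop before the wall. In particular, $r\ge0$.

Since $p\le2$ for all time, $v$ reaches every $\tau'\in(0,\tau]$. It first does so at a point $x(r',\tau')\in\mathcal H$ with $0\le r'\le r$. By (14) and (15), increasing $r'$ to $r$ preserves membership in $\mathcal H$. The case $\tau'=0$ follows because $\mathcal H$ is closed.

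Thus, for this vehicle, every safe and control forward invariant set $\mathcal H$ with margins at most $r_0$ has conservativeness at least $c_4/N$. The soft minimum of the same number of samples achieves $O(N^{-2}\log^2N)$. $\triangle$

**Remark 2.** The lower bounds in this paper concern the sets $\mathcal S$ and $\mathcal H$. They do not apply to constructions that interpolate between samples, such as that of [7].
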